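\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\begin{document}

\begin{frontmatter}

\title{Double Traversals in Rectangular Warehouses:\\
Their Direction and a Tight Bound per Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shortest picker route in a rectangular warehouse may have to traverse some subaisles twice. It is known that this can be avoided in the two outer blocks, and that it is never needed to link cross-aisle travel. We determine how the remaining double traversals can be directed and how many a block can require. If the locations to be visited meet at least two of the $m$ aisles, then for any chosen cross-aisle there is a shortest route in which every double traversal lies on a dead end pointing away from that cross-aisle. In the same route, each double traversal has its own singly traversed neighbor, so no block contains more than $\lfloor m/4\rfloor+\lfloor (m+1)/4\rfloor$ of them. With five or more cross-aisles, this bound is tight for every interior block. As an application, the rectilinear traveling salesman problem for $N$ points on $h$ horizontal lines is solved in time $O(N\log N+3.78^hN)$, improving the $O(Nh7^h)$ bound of Cambazard and Catusse in its dependence on $h$.
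\end{abstract}

\begin{keyword}
Picker routing \sep Double traversals \sep Tour subgraphs \sep Rectilinear TSP
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An order picker must leave a depot, collect a list of items and return, walking as little as possible. \citet{rr} solved this problem by dynamic programming for parallel aisles joined by two cross-aisles. Their method was carried over to three cross-aisles by \citet{rdk}, to any number by \citet{pcc}, and to the rectilinear traveling salesman problem (TSP) by \citet{cc}. These algorithms allow a subaisle to be traversed twice from end to end.

Three results limit the need for this option in rectangular warehouses. \citet{rcc} proved that it is unnecessary with two cross-aisles, and gave larger examples in which it is needed. \citet{dces} showed, for any number of cross-aisles, that a double traversal is never needed to connect cross-aisle travel. \citet{boundary} then excluded double traversals from the top and bottom blocks when at least two aisles are non-empty. Bounding the number of double traversals and restricting their locations is proposed in \cite{rcc}, and describing the necessary ones in interior blocks is left open in \cite{boundary}.

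In this letter, we show that all double traversals can be made to point away from one prescribed cross-aisle, and we find the exact number that an interior block can require when there are at least five cross-aisles. The three earlier results follow from the main theorem. The added structure also lowers the exponential base of the rectilinear TSP algorithm in \cite{cc} from $4+\sqrt8\approx6.83$ to $3.78$.

The warehouse has $m$ vertical aisles and $n\ge2$ horizontal cross-aisles, numbered from the left and from the bottom. Aisle $i$ meets cross-aisle $j$ at the intersection $v_{i,j}\in V$. The part of an aisle between cross-aisles $j$ and $j+1$ is a \emph{subaisle}, and these $m$ subaisles form \emph{block} $j$. Blocks $2,\dots,n-2$ are \emph{interior}. The depot and the items form a finite set $P$ of points in the aisles. In the \emph{standard model} of \cite{dces}, only the depot may lie at an intersection. We allow any point of $P$ to do so, in order to cover the rectilinear TSP. The graph $G$ has vertex set $V\cup P$, and consecutive vertices along an aisle or cross-aisle are joined by an edge of positive length. It is \emph{rectangular} if the subaisles of each block have equal lengths, as do the horizontal edges between each pair of adjacent aisles.

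We assume throughout that $P$ meets at least two aisles. Otherwise, a shortest route in a rectangular warehouse simply runs between the two extreme points of $P$ and back. Section~\ref{sec:pre} gives the definitions and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:tight} shows that it is tight, and Section~\ref{sec:ext} contains two extensions and the algorithm.

\section{Prerequisites}
\label{sec:pre}

A \emph{tour subgraph} is the multigraph formed by a closed walk in $G$ that visits $P$, with one copy of an edge for each use. It is \emph{minimal} if it has minimum length. We use the following form of Euler's theorem \cite{rr}.

\begin{theoremA}[Ratliff and Rosenthal, 1983]
\label{thm:euler}
A multigraph made of copies of edges of $G$ is a tour subgraph exactly when it contains $P$, is connected, and has only even degrees.
\end{theoremA}

A minimal tour subgraph uses no edge three times, since two copies could be deleted. Within a subaisle, all multiplicities have the same parity, and two unused edges would cut off the points of $P$ between them. Each subaisle therefore takes one of three forms:
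\begin{enumerate}[(i)]
\item \emph{single}, if each of its edges is used once;
\item \emph{double}, if each of its edges is used twice; or
\item \emph{broken}, if one edge is unused and any others are used twice.
\end{enumerate}
A double subaisle will just be called a \emph{double}. A minimal tour subgraph is \emph{lean} if no other minimal tour subgraph has fewer doubles.

A \emph{connecting double edge} \cite{dces} is a sequence of consecutive doubles in one aisle that meets horizontal edges at both of its ends and nowhere in between. The result that we strengthen is the following.

\begin{theoremA}[Dunn et al.\ \cite{dces}]
\label{thm:dunn}
If $G$ is rectangular, some minimal tour subgraph has no connecting double edge.
\end{theoremA}

We say that a double \emph{points up} if no horizontal edge of the tour subgraph can be reached from its upper end without passing through the double itself. Thus it lies on a dead end that the picker enters from below. \emph{Pointing down} is defined symmetrically. Finally, let
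\[
D(m)=\left\lfloor \frac m4\right\rfloor+\left\lfloor \frac{m+1}4\right\rfloor ,
\]
which is the largest integer $d$ satisfying $d+2\lceil d/2\rceil\le m$.

\begin{thm}
\label{thm:main}
Let $G$ be rectangular, let $P$ meet at least two aisles, and choose any $r\in\{1,\dots,n\}$. There is a lean tour subgraph with all of the following properties.
\begin{enumerate}[(a)]
\item Every double above cross-aisle $r$ points up, and every double below it points down.
\item In each block, the doubles can be assigned distinct single subaisles, each in an aisle adjacent to that of its double.
\item Each block contains at most $D(m)$ doubles.
\item If cross-aisle $1$ contains at most one point of $P$, then block $1$ has no double. The same holds for cross-aisle $n$ and block $n-1$.
\end{enumerate}
Moreover, (b)--(d) hold for every lean tour subgraph.
\end{thm}

A double inside a connecting double edge points neither up nor down, so (a) implies Theorem~\ref{thm:dunn}. Part (d) recovers the results of \cite{rcc,boundary}, and is included to show that they hold in the same tour as the new properties (a)--(c).

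\section{Proof}
\label{sec:proof}

A \emph{cell} consists of two subaisles $ab$ and $a'b'$ in the same block and adjacent aisles, together with the horizontal edges $aa'$ and $bb'$. Either of $a$ and $b$ may be the upper end. Suppose that $ab$ is double in a minimal tour subgraph $T$ and that $T$ uses $bb'$. The \emph{shift} of $ab$ along $bb'$ produces
\[
T'=T-ab-bb'+aa'+a'b',
\]
where each term stands for one copy of an edge or of a whole subaisle (Figure~\ref{fig:shift}). This is the transformation of \cite{dces}, applied to one subaisle at a time.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=18pt}]
\node[v] (a) at (0,0) {$a$};
\node[v] (b) at (0,2) {$b$};
\node[v] (c) at (1.7,0) {$a'$};
\node[v] (d) at (1.7,2) {$b'$};
\draw[thick,double,double distance=3pt] (a)--(b);
\draw[thick] (b)--(d);
\draw[dotted] (a)--(c)--(d);
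\draw[->,thick] (2.7,1)--(3.8,1);
\node[v] (e) at (4.8,0) {$a$};
\node[v] (f) at (4.8,2) {$b$};
\node[v] (g) at (6.5,0) {$a'$};
\node[v] (h) at (6.5,2) {$b'$};
\draw[thick] (f)--(e)--(g)--(h);
\draw[dotted] (f)--(h);
\end{tikzpicture}
\caption{The shift of $ab$ along $bb'$. Copies of edges not drawn are unchanged.}
\label{fig:shift}
\end{figure}

Every degree changes by $0$ or $\pm2$. All altered edges have their ends on the path from $b$ through $a$ and $a'$ to $b'$, and this path belongs to $T'$. Hence no vertex is lost and $T'$ is connected. By Theorem~\ref{thm:euler}, $T'$ is a tour subgraph. If $G$ is rectangular, $T'$ has the same length as $T$ and is again minimal.

The \emph{far end} of a subaisle is the end separated from cross-aisle $r$ by more blocks. A shift is \emph{inward} if $b$ is the far end of $ab$. The key step is to measure progress by the position of the horizontal edges.

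\begin{lem}
\label{lem:potential}
Let $\mathcal T$ be a non-empty family of minimal tour subgraphs that is closed under inward shifts. Then some $T\in\mathcal T$ satisfies (a).
\end{lem}

\begin{proof}
Let $H_j(T)$ count the horizontal edges of $T$ on cross-aisle $j$, with multiplicity. Choose $T\in\mathcal T$ to minimize
\[
\Phi(T)=\sum_{j=1}^n |j-r|\,H_j(T).
\]
An inward shift lowers $\Phi$ by one, so no double of $T$ has a horizontal edge at its far end.

Consider a double above cross-aisle $r$. Its upper end has no horizontal edge, so by parity the next subaisle above it, if any, is double or broken. If it is double, the same reasoning applies again. We reach a broken subaisle or the top of the aisle without meeting a horizontal edge, so the double points up. Doubles below cross-aisle $r$ are symmetric.
\end{proof}

For the rest of this section, $G$ is rectangular. The next two lemmas are one-cell versions of reductions used in \cite{dces}.

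\begin{lem}
\label{lem:cell}
If the side $ab$ of a cell is double in a minimal tour subgraph $T$, then $T$ does not use both $aa'$ and $bb'$.
\end{lem}

\begin{proof}
Deleting both copies of an edge of $ab$ must disconnect $T$, as it would otherwise give a shorter tour subgraph. So removing the edges and inner vertices of $ab$ leaves two components with even degrees, one containing $a$ and the other $b$.

Suppose that $aa'$ and $bb'$ are both used, and delete one copy of each. A graph with even degrees has no bridge, so both components stay connected. Now add one copy of $ab$ and one of $a'b'$. The result is a tour subgraph that is shorter than $T$ by the lengths of $aa'$ and $bb'$, a contradiction.
\end{proof}

\begin{lem}
\label{lem:lean}
Let $T'$ arise from a lean $T$ by shifting $ab$ along $bb'$. Then $T'$ is lean, $a'b'$ is single in $T$ and double in $T'$, and $T$ uses $bb'$ exactly once.
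\end{lem}

\begin{proof}
As $T'$ is minimal, it uses no edge three times. Hence $a'b'$ is single or entirely unused in $T$. In the second case $T'$ would have fewer doubles than $T$. So $a'b'$ changes from single to double, the number of doubles is unchanged, and $T'$ is lean. Since $T'$ uses $aa'$, Lemma~\ref{lem:cell} applied to $a'b'$ shows that $T'$ does not use $bb'$.
\end{proof}

A \emph{run} for a double $e$ is a sequence $e=e_1,\dots,e_t$ of consecutive doubles along its aisle, together with a horizontal edge $bb'$ of $T$ at the last vertex $b$ of the sequence. When $t=1$, either end of $e$ may serve as $b$. Every double has a run. Indeed, $T$ has a horizontal edge because $P$ meets two aisles. A shortest path in $T$ from $e$ to such an edge is vertical, and by parity all of its subaisles are double.

Shifting $e_t$ along $bb'$ creates a horizontal edge at the common end of $e_t$ and $e_{t-1}$. We can shift $e_{t-1}$ along this edge, and continue until $e_1$ has been shifted. Call this sequence of shifts the \emph{transfer} of the run. It alters only the aisles of $b$ and $b'$ and the horizontal edges between them. The \emph{target} of the run is the subaisle in the block of $e$ and the aisle of $b'$, and only the last shift changes it. Lemma~\ref{lem:lean} therefore gives:
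\begin{quote}
$(*)$ If $T$ is lean, the target of any run is single in $T$, and the transfer yields a lean tour subgraph in which the target is double.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We find a lean tour subgraph satisfying (a), and then prove (b)--(d) for an arbitrary lean $T$.

\paragraph{Part (a): direction}
The lean tour subgraphs are closed under shifts by Lemma~\ref{lem:lean}, so Lemma~\ref{lem:potential} applies.

\paragraph{Part (b): distinct neighbors}
Choose a run for each double and assign to the double the target of that run, which is single by $(*)$. Suppose that two doubles have the same target, in aisle $i$. They lie in aisles $i-1$ and $i+1$. Transfer the run in aisle $i-1$. This gives a lean tour subgraph in which the target is double. Aisle $i+1$ and the horizontal edges between aisles $i$ and $i+1$ are unchanged, so the second run is still present. By $(*)$ its target is single, a contradiction.

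\paragraph{Part (c): number}
Let a block contain $d$ doubles and $s$ single subaisles. The lowest edges of its subaisles form a cut of $G$, which a closed walk crosses an even number of times. Hence $s$ is even. By (b) we have $s\ge d$, so $d+2\lceil d/2\rceil\le d+s\le m$.

\paragraph{Part (d): outer blocks}
This part adapts the argument of \cite{boundary}. Suppose that block $1$ has a double. If its lower end has no horizontal edge, transfer one of its runs. The last shift creates a double in block $1$ with a horizontal edge at its lower end. We may thus assume that a double in block $1$ has a horizontal edge at its lower end $v_{i,1}$.

The number of horizontal edges at $v_{i,1}$ is even, and by Lemma~\ref{lem:lean} there is at most one on each side. So there is exactly one on each side. At least one of $v_{i-1,1}$ and $v_{i+1,1}$ is not in $P$. Call it $w$, and shift the double along $v_{i,1}w$. In the new lean tour subgraph, $w$ is the lower end of a double and has no edge to $v_{i,1}$. Parity and Lemma~\ref{lem:lean} show that it has no horizontal edge on its other side either. Deleting $w$ and its two parallel edges gives a shorter tour subgraph, a contradiction. Block $n-1$ is symmetric.
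\end{proof}

\section{Tightness}
\label{sec:tight}

We now show that the bound in (c) is attained, and that the directions in (a) are the only ones that can always be prescribed for the interior blocks.

\begin{thm}
\label{thm:tight}
For all $m\ge3$ and $n\ge5$, each of the following holds for some rectangular instance of the standard model.
\begin{enumerate}[(i)]
\item Every minimal tour subgraph has at least $D(m)$ doubles in each of the blocks $3,\dots,n-2$.
\item Whenever $2\le j<j'\le n-2$, every minimal tour subgraph has a double pointing down in block $j$ or a double pointing up in block $j'$.
\end{enumerate}
\end{thm}

Turning the instance in (i) upside down covers block $2$, so $D(m)$ is the exact worst case for every interior block. In the standard model with $n\ge5$, a total of $(n-3)D(m)$ doubles always suffices, and $(n-4)D(m)$ can be necessary. By (ii), one cannot prescribe ``up'' in an interior block and ``down'' in a higher interior block. Every other choice of one direction per interior block is provided by (a).

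\begin{proof}
Take $(d,g)=(D(m),3)$ for (i) and $(d,g)=(1,2)$ for (ii). Let $s=2\lceil d/2\rceil$. For $t\le d$, put $l_t=2t-1$ and $u_t=2t$. If $d$ is odd, also put $l_s=u_s=2d+1$. These are aisle numbers, since $d+s\le m$.

\paragraph{The instance}
Adjacent aisles are $W=3mn$ apart. Blocks $g,\dots,n-2$ have length $1$. The other blocks are \emph{long}, with length $L=15mW$. To \emph{load} a long subaisle is to place items at one third and two thirds of its length. For each $t\le s$, load aisle $u_t$ in block $n-1$ and aisle $l_t$ in block $g-1$. If $g=3$, also load aisles $l_1$ and $l_s$ in block $1$. For each $t\le d$, place two \emph{extra} items, one at distance $1$ above $v_{l_t,n-1}$ and one at distance $1$ below $v_{u_t,g}$. The extra items lie in distinct unloaded subaisles. The depot is $v_{1,1}$.

Deleting the edges and inner vertices of the long subaisles splits $G$ into at most four components, called \emph{levels}. The level containing cross-aisles $g,\dots,n-1$ is the \emph{band}.

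\begin{figure}[ht]
\centering
\begin{tikzpicture}
\fill[gray!15] (0.7,2) rectangle (8.3,2.6);
\foreach \y in {0,1,2,2.6,3.8} \draw[gray!50] (1,\y)--(8,\y);
\foreach \x in {1,...,8} \draw[gray!50] (\x,0)--(\x,3.8);
\draw[thick] (1,0)--(1,2)--(2,2)--(2,3.8)--(4,3.8)--(4,2)--(3,2)--(3,1)--(5,1)--(5,2)--(6,2)--(6,3.8)--(8,3.8)--(8,2)--(7,2)--(7,0)--cycle;
\foreach \x in {1,3,5,7}{
 \draw[thick,double,double distance=1.5pt] (\x,2)--(\x,2.85);
 \foreach \y in {1.33,1.67,2.85} \fill (\x,\y) circle (2.2pt);}
\foreach \x in {2,4,6,8}{
 \draw[thick,double,double distance=1.5pt] (\x,2)--(\x,1.78);
 \foreach \y in {1.78,3.0,3.4} \fill (\x,\y) circle (2.2pt);}
\foreach \x in {1,7} \foreach \y in {0.33,0.67} \fill (\x,\y) circle (2.2pt);
\fill (1,0) circle (2.2pt);
\node[left] at (0.9,0) {\small depot};
\node[left] at (0.7,2.3) {\small band};
\end{tikzpicture}
\caption{The tour subgraph $R$ for $m=8$, $n=5$ and $(d,g)=(4,3)$, not to scale.}
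\label{fig:tight}
\end{figure}

\paragraph{A reference tour}
From the depot, go up aisle $l_1$ to cross-aisle $g$, across to aisle $u_1$, and up to the top. Cross to $u_2$, descend to cross-aisle $g$, move to $l_2$, and descend further. If $s>2$, take cross-aisle $2$ to $l_3$ and repeat this pattern. From aisle $l_s$, return to the depot along cross-aisle $1$. Join each extra item to cross-aisle $g$ by a doubled vertical path, and call the result $R$ (Figure~\ref{fig:tight}).

Let $\alpha$ be the number of loaded subaisles and $\beta$ the number of horizontal edges of $R$. In each level, $R$ has at most one horizontal edge between any two adjacent aisles, so $\beta\le4m$. Its vertical travel outside the loaded subaisles is at most $2mn<W$. The length of $R$ is therefore less than
\begin{equation}
\label{eq:budget}
\alpha L+(\beta+1)W\le \alpha L+L/3.
\end{equation}

\paragraph{Minimal tours}
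Let $T$ be minimal. A loaded subaisle costs $L$ if it is single and at least $4L/3$ otherwise, so by \eqref{eq:budget} all of them are single. Every other long subaisle has an edge of length at least $L-1$, which by \eqref{eq:budget} is unused. Thus $T$ and $R$ agree in parity on all edges of the long subaisles.

Fix a level and an index $i<m$. Both tours have an even number of edges leaving the set of vertices of that level in aisles $1,\dots,i$. So their numbers of horizontal edges in that level between aisles $i$ and $i+1$ have the same parity. For $R$ this number is $0$ or $1$, so for $T$ it is at least as large. By \eqref{eq:budget}, $T$ has at most $\beta$ horizontal edges in total, and equality holds for every level and every $i$.

It follows that, for each $t\le d$, just one horizontal edge of $T$ in the band touches aisle $l_t$ or $u_t$. It joins these two aisles on some cross-aisle $c_t\in\{g,\dots,n-1\}$. The extra item in aisle $l_t$ can only be reached by going up from this edge and coming back. Hence blocks $c_t,\dots,n-2$ each contain a double in aisle $l_t$ that points up. Likewise, blocks $g,\dots,c_t-1$ each contain a double in aisle $u_t$ that points down.

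Each of the blocks $g,\dots,n-2$ thus contains at least $d$ doubles, which proves (i). For (ii), either $c_1>j$ and block $j$ has a double pointing down, or $c_1\le j$ and block $j'$ has a double pointing up.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Non-rectangular layouts}

Property (a) needs less than a rectangular layout. Write $\ell$ for length, and label each cell so that $b$ and $b'$ are the far ends.

\begin{prop}
\label{prop:nonrect}
If $P$ meets at least two aisles and every cell satisfies
\begin{equation}
\label{eq:cell}
\ell(bb')\ge \ell(aa')+|\ell(ab)-\ell(a'b')|,
\end{equation}
then some minimal tour subgraph satisfies (a). In particular, it has no connecting double edge.
\end{prop}

\begin{proof}
An inward shift changes the length by $\ell(aa')+\ell(a'b')-\ell(ab)-\ell(bb')\le0$. So Lemma~\ref{lem:potential} applies to the family of all minimal tour subgraphs.
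\end{proof}

This covers, for example, radial aisles joined by concentric cross-aisles, with $r$ the innermost one. Condition \eqref{eq:cell} is also necessary for (a) to be achievable for all $P$, provided that shortest paths between opposite corners of a cell stay on that cell. Indeed, suppose that it fails in a cell, with $\ell(ab)\le\ell(a'b')$. For $P=\{a,b'\}$, the only minimal tour subgraph doubles the path $a,b,b'$, and this violates (a).

\subsection{Both directions at once}

When $P\subseteq V$, aisles and cross-aisles can exchange roles. It is remarked in \cite{dces} that Theorem~\ref{thm:dunn} then applies to horizontal as well as vertical edges. We show that the stronger property (a) can be obtained for both in one tour.

\begin{prop}
\label{prop:both}
Let $G$ be rectangular, and let $P\subseteq V$ meet at least two aisles and two cross-aisles. For any intersection $v_{c,r}$, there is a minimal tour subgraph in which all doubled vertical edges point away from cross-aisle $r$ and all doubled horizontal edges point away from aisle $c$.
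\end{prop}

\begin{proof}
The far end of a horizontal edge is its end farther from aisle $c$. Let $\mathcal T$ consist of the minimal tour subgraphs with no vertical edge at the far end of a doubled horizontal edge. By Lemma~\ref{lem:potential} and its proof, with the two directions exchanged, $\mathcal T$ is non-empty and the doubled horizontal edges of its members point away from aisle $c$. It suffices to show that $\mathcal T$ is closed under shifts and apply Lemma~\ref{lem:potential} again.

Shift $ab$ along $bb'$ in $T\in\mathcal T$. By Lemma~\ref{lem:cell}, $T$ does not use $aa'$, so every horizontal edge doubled in $T'$ is doubled in $T$. If $T'\notin\mathcal T$, some such edge $e$ has a far end $w$ with a vertical edge in $T'$ but none in $T$. Then $w$ is $b'$ or $a'$.

\paragraph{Case 1: $w=b'$}
The edge $bb'$ is not doubled in $T'$, so $e$ is the other horizontal edge at $b'$. By parity at $b'$, the edge $bb'$ is doubled in $T$. Its far end is $b$, which has vertical edges. This contradicts $T\in\mathcal T$.

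\paragraph{Case 2: $w=a'$}
The only edges of $T$ at $a'$ are the two copies of $e$. Deleting $a'$ from $T$ leaves a connected graph with even degrees. Applying the shift to this graph keeps both properties and restores $a'$. So $T'$ without the two copies of $e$ is a tour subgraph, contradicting minimality.
\end{proof}

\subsection{A faster dynamic program}

With $r=1$, every double hangs on the part of the tour below it. A dynamic program that sweeps upward therefore needs no connectivity information for doubles. Property (b) further restricts where they can occur. We combine these facts with a vertex-by-vertex sweep like that of \cite{cc}, and with the usual encoding of planar paths by non-crossing matchings \cite{dpbf}. Additions and comparisons of lengths count as unit operations.

\begin{thm}
\label{thm:algo}
For rectangular $G$ with $P$ given in sorted order along the aisles, a minimal tour subgraph can be found in time $O(4^m m^2n+|P|)$, and in time $O(3.78^m n)$ if $P\subseteq V$. Consequently, the rectilinear TSP for $N$ points on $h$ horizontal lines can be solved in time $O(N\log N+3.78^hN)$.
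\end{thm}

\begin{proof}
A \emph{selection} gives each horizontal edge multiplicity $0$, $1$ or $2$, and makes each subaisle single, double, or broken at a specified edge. Its \emph{core} is the multigraph formed by its horizontal edges and single subaisles, each single subaisle being treated as one edge. A selection is \emph{admissible} if:
\begin{enumerate}[(A)]
\item its core is non-empty and connected, with even degrees; and
\item every intersection that lies in $P$ or meets a selected edge is a core vertex or the upper end of a double.
\end{enumerate}

\paragraph{Step 1: admissible selections suffice}
An admissible selection has even degrees, and each point of $P$ inside a subaisle is joined to an end of that subaisle. From any intersection named in (B), following doubles downward leads to the core. So the selection is a tour subgraph.

Conversely, let $T$ be given by Theorem~\ref{thm:main} with $r=1$. The upper end of a double is never a core vertex, since it has no horizontal edge and hence, by parity, no single subaisle. A maximal vertical sequence of doubles can therefore meet the core only at its lowest vertex. It does meet the core there, because $T$ is connected and has a horizontal edge. Apart from core edges, doubles are the only links between intersections, so the core is connected and (B) holds. The edges outside the core come in pairs, so the core has even degrees. Thus $T$ is admissible.

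\paragraph{Step 2: the core as one curve}
Draw parallel edges side by side, and pair the core edges at each vertex without crossings. This splits the core into closed curves, which can be drawn disjointly. Condition (A) holds exactly when some choice of pairings gives one curve. This is the classical fact that connected plane Eulerian graphs have non-crossing Euler tours (see \cite{ak}), and we recall the argument.

A single curve clearly gives (A). Given (A), choose non-crossing pairings with the fewest curves. If there are several, then at some vertex two cyclically consecutive edges $e,f$ lie on different curves. Replace their pairs $\{e,e'\}$ and $\{f,f'\}$ by $\{e,f\}$ and $\{e',f'\}$. The pairing remains non-crossing and the two curves merge, a contradiction.

\paragraph{Step 3: states and transitions}
Process the cross-aisles from bottom to top, and the intersections of each from left to right. The \emph{letter} of a subaisle is the multiplicity of its lowest edge, so it is $1$ exactly for single subaisles. After $v_{i,j}$ is processed, the state records:
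\begin{enumerate}[(i)]
\item the word $x$ of letters of aisles $1,\dots,i$ in block $j$, and the word $y$ of letters of aisles $i+1,\dots,m$ in block $j-1$, with zeros if the block does not exist;
\item the multiplicity of the horizontal edge to the right of $v_{i,j}$;
\item the matching that the partial curves induce on the core edges leaving the processed region; and
\item the number of curves already closed, which must be $0$ or $1$.
\end{enumerate}

At the next intersection $v$, choose the form of the subaisle below $v$, consistently with its letter, and the multiplicity of the edge to the right of $v$. Add their lengths to the cost. Choose also the letter of the subaisle above $v$ and a non-crossing pairing of the core edges at $v$. These choices let us check (B) at $v$ and update the state. In a broken subaisle, we only need to try omitting the lowest edge, the highest edge, or a longest remaining edge, since all other omissions look the same at both ends as the last of these. Hence each state has $O(1)$ transitions, each computable in time $O(m)$ after $O(mn+|P|)$ preprocessing.

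Keep the cheapest way of reaching each state, and accept at the end if one curve has been closed. By Steps 1 and 2, the result is a minimal tour subgraph.

\paragraph{Step 4: counting states}
The partial curves are disjoint arcs in a disk with their ends on its boundary. Their matching is therefore non-crossing, and is determined by marking the first end of each pair along the boundary. Give a word with $k$ ones the weight $2^k$. At most two horizontal core edges leave the processed region, so the number of states with given $x$ and $y$ is at most a constant times the product of their weights. The words of length $t$ have total weight $(1+2+1)^t$. So each of the $mn$ stages has $O(4^m)$ states, which gives the first bound.

Now let $P\subseteq V$. Each subaisle is one edge, and the letter $2$ denotes a double. By Theorem~\ref{thm:main}(b), the word of each block of $T$ is a concatenation of the pieces
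\[
0,\qquad 1,\qquad 12,\qquad 21.
\]
In the states of $T$, the word $x$ is a prefix of such a concatenation and $y$ is a suffix of one. Hence $x1$ and $1y$ are themselves such concatenations. We discard all states that fail this $O(m)$ test, and store the reachable remaining states in a trie.

The consecutive pieces $(1)(21)$ can be rewritten as $(12)(1)$, which lowers the number of pieces $21$. Thus every concatenation can be written without $(1)(21)$. Let $F_t$ be the total weight of the sequences of pieces with $t$ letters that avoid this pattern. Each arises by putting a piece in front of a shorter such sequence, and the only forbidden case is $(1)$ in front of $(21)$. Therefore
\[
F_t=3F_{t-1}+4F_{t-2}-4F_{t-3}\qquad(t\ge3).
\]
The polynomial $z^3-3z^2-4z+4$ alternates in sign at $z=-2,\,0,\,1,\,3.779$, so $F_t=O(3.779^t)$. Each stage now has $O(F_{i+1}F_{m-i+1})=O(3.779^m)$ states, and the running time is $O(3.779^m m^2n)=O(3.78^m n)$.

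Finally, given a rectilinear TSP instance, draw the horizontal and vertical lines through its points. This grid contains a shortest rectilinear path between any two of them, so a minimal tour subgraph yields an optimal tour \cite{cc}. Instances contained in one grid line are trivial. Otherwise, sort the points and treat the $h$ horizontal lines as aisles, so that $m=h$, $n\le N$ and $P\subseteq V$.
\end{proof}

\section{Conclusion}

In a rectangular warehouse with at least two non-empty aisles, a shortest route can be chosen so that its double traversals all point away from a given cross-aisle, each beside its own single traversal. A block needs at most $D(m)$ of them, and this is exact for interior blocks when $n\ge5$. The resulting dynamic program has base $4$ in the number of aisles, and base $3.78$ for the rectilinear TSP.

Two questions remain. In the standard model with $n\ge5$, we have only placed the worst-case total number of doubles between $(n-4)D(m)$ and $(n-3)D(m)$. Also, when items lie inside subaisles, our method does not improve the exponential dependence of \cite{pcc} on the number of cross-aisles.

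\end{document}
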